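# The Price of a Function-Space Prior: Optimal Rates for FSP-Laplace Training on Multi-Index Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

FSP-Laplace trains a neural network under a Gaussian process (GP) prior by penalizing an estimate of its RKHS norm computed at $m$ random context points. We determine how much of the network's ability to learn features can survive this penalty. We consider Gaussian regression from $n$ uniform samples in $[0,1]^d$, with a $\beta$-Hölder target that depends on $r$ unknown linear projections. Error is measured by the larger of the excess risk and the generalization gap. Optimized over all centered GP priors of variance at most $\tau\ge1$ and all architectures with a linear output layer, the worst-case error of the minimizer of the expected objective is, up to logarithms,
$$n^{-2\beta/(2\beta+r)}+\frac{\min\{m,n\tau\}^{2-2\beta/d}}{(n\tau)^2}.$$
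A shallow tanh network with one explicit kernel attains it. With the exact norm and bounded variance, the rate is $n^{-2\beta/\max\{d,\,2\beta+r\}}$. For $r<d$ this beats the GP posterior mean of every fixed kernel. For $d>2\beta+r$ it suffers a curse of dimensionality that a small context set avoids. If only the excess risk counts and $d>2\beta$, overfitting can replace $d$ by $d-2\beta$, and by nothing smaller. We also prove matching contraction rates for the relaxed posteriors that motivate FSP-Laplace, when $d>2\beta+r$ and the network class has moderate metric entropy.

## 1 Introduction

Neural networks can discover that a function of many inputs depends on only a few features. They then learn it at a rate that does not deteriorate with the input dimension [Bauer and Kohler, 2019; Schmidt-Hieber, 2020]. Gaussian processes with a fixed kernel cannot exploit such structure optimally [Giordano et al., 2022], but their priors are much easier to interpret.

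Cinquin et al. [2024] aim to obtain both advantages. Their method, FSP-Laplace, restricts a GP prior to the functions that a network can represent. Training becomes a likelihood fit penalized by the norm of the prior's reproducing kernel Hilbert space (RKHS). This norm is intractable, so they replace it by an underestimate computed at random context points.

**The statistical cost of the prior.** One could try to improve the method through a better kernel, a better architecture, or a more accurate estimate of the norm. We ask how far these changes can go. Lower bounds for GP regression do not answer this question, because the restriction to a network makes the estimator nonlinear. In fact, FSP-Laplace training can beat those bounds (Table 1).

| Method | $D$ |
|---|---|
| GP posterior mean with a fixed kernel (lower bound) | $d+2\beta$ |
| Exact RKHS norm, risk and generalization gap (Theorem 1) | $\max\{d,\ 2\beta+r\}$ |
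| Exact RKHS norm, risk alone (Theorem 4) | $\max\{d-2\beta,\ 2\beta+r\}$ |
| Sufficiently few context points (Theorem 1), equal to the minimax rate | $2\beta+r$ |

*Table 1: Best worst-case squared error $n^{-2\beta/D}$, up to logarithms, for bounded prior variance, unit noise and $d>2\beta$.*

Our contributions are as follows.

1. We find, up to logarithms, the best error that minimizers of the FSP-Laplace objective can achieve on multi-index targets, for every number of context points and every variance bound $\tau\ge1$. Error here means the larger of the risk and the generalization gap. A version of the lower bound covers stationary points and standard kernels with tuned length scales.
2. For the exact norm, we determine how much overfitting can improve the risk alone.
3. We prove upper and lower bounds on the contraction rate of a GP conditioned to lie near a network class. They match under an entropy condition.

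## 2 Preliminaries: training under a function-space prior

Let $\mathbb X=[0,1]^d$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb X)$. We observe
$$y_i=f_0(x_i)+\xi_i,\qquad i=1,\dots,n,\quad n\ge3,$$
with independent uniform $x_i\in\mathbb X$ and independent $\xi_i\sim\mathcal N(0,\sigma^2)$, where $\sigma\in[0,1]$. The model's likelihood is Gaussian with unit variance, so $\sigma=1$ is the well-specified case. We write $\|f\|_n^2=\frac1n\sum_if(x_i)^2$.

**Targets.** Fix $\beta>0$ and $1\le r\le d$. The class $\mathbb G$ consists of the functions $f_0(x)=g(Ux)$, where $\|g\|_{C^\beta(\mathbb R^r)}\le1$ in the Hölder norm and the rows of $U\in\mathbb R^{r\times d}$ have $\ell_1$ norm at most one.

Constants $c,C>0$ depend only on $(\beta,r,d)$ unless a subscript indicates otherwise. We write $a\lesssim b$ for $a\le Cb\log^Cn$. The number of sup-norm balls of radius $s$, centered in $\mathbb F$, needed to cover a class $\mathbb F$ is $\mathsf N(\mathbb F,s)$.

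**The objective.** Let $\Sigma$ be the kernel of a centered GP prior, with RKHS $\mathbb H_\Sigma$. Let $\mathbf C=(c_1,\dots,c_m)$ be independent uniform points of $\mathbb X$, and set
$$Q_m(f)=\mathbb E_{\mathbf C}\min\{\|h\|^2_{\mathbb H_\Sigma}:h(\mathbf C)=f(\mathbf C)\},\qquad Q_\infty(f)=\|f\|^2_{\mathbb H_\Sigma}.$$
Both may be infinite. When the Gram matrix is invertible, the minimum equals $f(\mathbf C)^\top\Sigma(\mathbf C,\mathbf C)^{-1}f(\mathbf C)$. We study
$$R(f)=\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+Q_m(f).$$
Up to normalization, this is the exact FSP-Laplace objective if $m=\infty$. For finite $m$ it is the expectation of the stochastic objective in Algorithm 1 of Cinquin et al. [2024].

**Definition.** Let $\tau\ge1$.

- A *fixed kernel* is a continuous kernel with $\Sigma(x,x)\le\tau$ that does not depend on the data.
- A *tuned kernel* has the form $\int\exp\big(-\sum_la_l(x_l-x_l')^2\big)\,\pi(\mathrm da)$, where the measure $\pi$ on $[0,\infty)^d$ has mass at most $\tau$ and may depend on the data.
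- A nonempty, nonrandom class $\mathbb F\subset C(\mathbb X)$ is *star-shaped* if $t\mathbb F\subset\mathbb F$ for all $t\in[0,1]$.

Kernels and classes may depend on $n$ and $m$. Networks with a linear output layer form star-shaped classes (Appendix A.1).

**Errors and reference rates.** The risk and the generalization gap of an estimator $\hat f$ are
$$\mathcal E=\mathbb E\|\hat f-f_0\|^2,\qquad \Gamma=(\mathcal E+\sigma^2)-\mathbb E\,\frac1n\sum_i\big(y_i-\hat f(x_i)\big)^2 .$$
Thus $\Gamma$ is the expected test loss minus the expected training loss. Put
$$\rho_n=n^{-2\beta/(2\beta+r)}.$$
For $\sigma=1$, every estimator has $\sup_{\mathbb G}\mathcal E\ge c\rho_n$ [Stone, 1982]. Estimators that are linear in $y$, such as the GP posterior mean of a fixed kernel, have $\sup_{\mathbb G}\mathcal E\ge cn^{-2\beta/(2\beta+d)}$. We recall the standard argument after Lemma A.1.

## 3 Optimal rates under function-space priors

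Section 3.1 gives the rate for the training objective. Section 3.2 examines the role of overfitting, and Section 3.3 turns to the posterior. All proofs are in Appendix A.2.

### 3.1 The training objective

The cost of the prior will be
$$b_{n,m}=\frac{M^{2-2\beta/d}}{(n\tau)^2},\qquad M=\min\{m,n\tau\}.$$
For the upper bound we use a mixture of Matérn-1/2 kernels,
$$\Sigma_*(x,x')=\sum_{j\ge0}\frac{\exp(-2^j|x-x'|)}{2(j+1)^4},\tag{3.1}$$
whose variance is less than one. The network class $\mathbb F_n$ consists of the functions
$$f(x)=\sum_{l=1}^pa_l\tanh(w_l\cdot x+w_{l0}),\qquad p=\lceil A\,n\rho_n\log^{r+1}n\rceil,$$
with all weights in $[-n^A,n^A]$ and $\|f\|_\infty\le A$. Here $A=A(\beta,r,d)$ is a sufficiently large constant.

**Theorem 1.** *Let $\sigma\in[0,1]$, $\tau\ge1$ and $m\in\mathbb N\cup\{\infty\}$.*

*(i) For every fixed kernel and every star-shaped $\mathbb F$, any estimator that minimizes $R$ over $\mathbb F$ satisfies*
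$$\sup_{f_0\in\mathbb G}\max\{\mathcal E,\Gamma\}\ge c\,b_{n,m}.$$

*(ii) For the kernel $\tau\Sigma_*$, minimizers of $R$ over $\mathbb F_n$ exist and satisfy*
$$\sup_{f_0\in\mathbb G}\max\{\mathcal E,\Gamma\}\lesssim\rho_n+b_{n,m}.$$

*Hence, for $\sigma=1$, the optimal error is $\rho_n+b_{n,m}$ up to logarithms.*

The reason for (i) is that $\mathbb G$ contains $M$ orthogonal functions of norm about $M^{-\beta/d}$, and a prior of total variance $\tau$ cannot favor all of them. In one such direction the penalty has curvature at least of order $M/\tau$, while the likelihood has curvature of order $n$. Even a network that has found this feature is rewarded for shrinking it by a fraction of order $M/(n\tau)$.

**Three thresholds.** Let $\sigma=1$ and ignore logarithms.

- *Dimension.* With the exact norm and $\tau=1$, the minimax rate $\rho_n$ is attainable if and only if $d\le2\beta+r$.
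- *Context points.* If $d>2\beta+r$ and $\tau=1$, it is attainable if and only if
$$m\le n^{\frac{\beta+r}{2\beta+r}\cdot\frac d{d-\beta}}.$$
Beyond this point the optimal error grows with $m$, until it saturates at $m=n$.
- *Prior variance.* If $d>2\beta+r$ and the norm is exact, it is attainable if and only if $\tau\ge n^{d/(2\beta+r)-1}$.

For Lipschitz single-index targets in dimension ten, GP regression is limited to $n^{-1/6}$. The exact objective achieves at best $n^{-1/5}$. With at most $n^{20/27}$ context points, the rate $n^{-2/3}$ is attained. Making the norm estimate more accurate can therefore cost a power of $n$, even if the kernel and architecture are redesigned.

**Bounds on the risk alone.** In several common situations the gap $\Gamma$ is not needed.

**Proposition 2.** *In the setting of Theorem 1(i), $\sup_{\mathbb G}\mathcal E\ge c\,b_{n,m}$ holds in each of these cases:*

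*(a) $\sigma=0$;*

*(b) $\mathbb F$ is uniformly bounded by $B$, and $1+\log\mathsf N(\mathbb F,2/n)\le c_B\,n\,b_{n,m}$ for a sufficiently small $c_B>0$;*

*(c) $\mathbb F$ is convex and $m\ge2n\tau$.*

Case (b) covers networks of moderate size. Case (c) covers networks of unlimited width, with or without an $\ell_1$ bound on the output weights.

**Other optimizers and tuned kernels.** In practice, training need not reach a global minimum, and kernel parameters are fitted to the data. The lower bound persists once the error at the training inputs is also counted.

**Proposition 3.** *Let $\sigma\in[0,1]$, and let the kernel be fixed or tuned. Any $C(\mathbb X)$-valued estimator with $R(\hat f)\le R(t\hat f)$ for all $t\in[0,1]$ satisfies*
$$\sup_{f_0\in\mathbb G}\max\big\{\mathcal E,\ \Gamma,\ \mathbb E\|\hat f-f_0\|_n^2\big\}\ge c\,b_{n,m}.$$

The hypothesis holds whenever $R$ is finite and stationary in the weights of a linear output layer, however the hidden layers were found.

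### 3.2 What overfitting can achieve

The gap cannot be removed from Theorem 1(i) in general. The next result gives the optimal rate without it.

**Theorem 4.** *Let $d>2\beta$ and $m=\infty$.*

*(i) For $\sigma\in[0,1]$ and a fixed or tuned kernel, any estimator with $R(\hat f)\le R(0)$ satisfies $\sup_{\mathbb G}\mathcal E\ge c\,(n\tau)^{-2\beta/(d-2\beta)}$.*

*(ii) For $\sigma=1$ and $\tau=2$, there are a fixed kernel and a compact star-shaped class $\mathbb F\subset\mathbb H_\Sigma$ such that minimizers of $R$ over $\mathbb F$ satisfy $\sup_{\mathbb G}\mathcal E\lesssim\rho_n+n^{-2\beta/(d-2\beta)}$.*

The class in (ii) is not a standard architecture. It adds narrow bumps to a network and gives both a common output gain. Shrinking the network then also shrinks the bumps, which are fitting the noise, and so shrinking no longer pays.

### 3.3 The relaxed posteriors

Cinquin et al. [2024] justify their objective through the measures
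$$\mathrm P^{Y,\lambda}(\mathrm df)\ \propto\ \exp\Big(-\frac12\sum_i\big(y_i-f(x_i)\big)^2-\frac{\operatorname{dist}(f,\mathbb F)^2}{2\lambda^2}\Big)\,\mathrm P(\mathrm df).$$
Here $\mathrm P$ is the law of the GP on $C(\mathbb X)$, and the distance is in the sup norm. We measure the size of the class by
$$H=1+\log\mathsf N(\mathbb F,\lambda^2/\kappa),\qquad\kappa=1+\int\|f\|_\infty\,\mathrm P(\mathrm df).$$

**Theorem 5.** *Let $\sigma=1$ and $d>2\beta$.*

*(i) Let $\alpha>0$. For every fixed kernel whose GP has continuous paths, every totally bounded nonrandom $\mathbb F\ni0$ and every $\lambda>0$, some $f_0\in\mathbb G$ satisfies*
$$\mathbb E\,\mathrm P^{Y,\lambda}\Big(\|f-f_0\|^2\le c_\alpha\min\big\{(n\tau)^{-2\beta/d},\,(H\tau)^{-2\beta/(d-2\beta)}\big\}\Big)\le\alpha .$$

*(ii) Take the kernel (3.1) truncated to $2^j\le n$, the class $\mathbb F_n$, and $\lambda=n^{-5d}$. Then $H\lesssim n\rho_n$, and as $n\to\infty$,*
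$$\sup_{f_0\in\mathbb G}\mathbb E\,\mathrm P^{Y,\lambda}\Big(\|f-f_0\|^2>(\rho_n+n^{-2\beta/d})\log^Cn\Big)\to0 .$$

Suppose $\tau=1$ and $d>2\beta+r$. The example in (ii) has $H\le n^{1-2\beta/d}$ for large $n$. By (i), its squared contraction rate $n^{-2\beta/d}$ is optimal up to logarithms among all choices that obey this entropy bound. The exponent of Theorem 1 thus governs the relaxed posterior as well as the trained network.

## 4 Related work

**Limits of Gaussian process regression.** The closest work is that of Giordano et al. [2022], who show that every centered GP prior is polynomially suboptimal on generalized additive functions. Abraham and Deo [2024] prove lower bounds for particular GP priors in inverse problems, and Hayakawa and Suzuki [2020] separate networks from linear estimators. These arguments need a Gaussian prior or a linear estimator. Deep GPs and priors on projections exploit compositional structure by leaving the Gaussian family [Finocchio and Schmidt-Hieber, 2021; Odin et al., 2024].

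**Approximation by RKHS balls.** Our hard targets are the cosines that Barron [1993] used against fixed bases. Lower bounds on the RKHS norm needed to approximate networks and nearly orthogonal families appear in Bach [2017], Kamath et al. [2020], and E and Wojtowytsch [2021]. Theorem 4(i) is an application of that idea. It yields only $D=d-2\beta$, whereas Theorem 1 also uses the shrinkage caused by the penalty. To our knowledge, the rate in Theorem 1, its dependence on $m$, and the constructions attaining the bounds are new. Our approximation by ridge functions follows the scheme of Petrushev [1998].

**Function-space priors for networks.** Sun et al. [2019] impose such priors through variational inference. Da Costa et al. [2025] show that modes of restricted measures, such as those used by FSP-Laplace, can differ from modes of conditional measures. We study estimation error, so our results do not depend on that distinction. The proof of Theorem 5 adapts the prior-mass arguments of Castillo [2008] and van der Vaart and van Zanten [2008] to a non-Gaussian prior by means of Lemma A.4.

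## 5 Conclusion

On multi-index targets with $r<d$, restricting a GP prior to a network can improve on GP regression. With bounded prior variance and the exact RKHS norm, however, no kernel or star-shaped class removes the curse of dimensionality. A small context set does remove it, because it enforces the prior only weakly at fine scales.

Our upper bounds concern global minimizers and exact posteriors, with a width chosen using $\beta$ and $r$. We have not analyzed the convergence of stochastic gradient descent, the Laplace covariance, or the limit $\lambda\to0$ at fixed $n$. It remains open whether a standard network of large finite width can benefit from the overfitting in Theorem 4(ii).

## Appendix A: Theory

### A.1 Assumptions and their scope

**Networks.** Multiplying the weights and bias of a linear output layer by $t$ multiplies the function by $t$. The resulting class is therefore star-shaped for any depth, width and continuous activation. This remains true under norm bounds on the weights or on the function. All estimators are assumed measurable.

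**Kernels.** Tuned kernels include the RBF, Matérn and rational quadratic kernels with one length scale per coordinate, since these are mixtures of Gaussians. They exclude kernels composed with a learned rotation or feature map. Since the likelihood has unit variance, $\tau$ bounds the signal-to-noise ratio that the model assumes. The increments of the GP with kernel $\Sigma_*$ have variance $O(\log^{-3}(1/|x-x'|))$ as $|x-x'|\to0$, so its paths are continuous by Dudley's criterion.

**Gaussian tools.** We use the Cameron–Martin formula, Gaussian concentration and Dudley's entropy bound [Bogachev, 1998]. We also use two inequalities for a centered Gaussian measure $\mathrm P$ on a separable Banach space.

- *Log-concavity* [Borell, 1974]. If Borel sets satisfy $\frac12(S_1+S_2)\subset S$, then $\mathrm P(S)^2\ge\mathrm P(S_1)\mathrm P(S_2)$.
- *Correlation inequality* [Royen, 2014]. Closed symmetric convex sets satisfy $\mathrm P(S_1\cap S_2)\ge\mathrm P(S_1)\mathrm P(S_2)$. This passes from finite dimensions to our setting because such sets are countable intersections of symmetric slabs.

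### A.2 Proofs

For $e=f-f_0$, write
$$\Lambda(f)=\sum_i\big[(y_i-f(x_i))^2-\xi_i^2\big]=n\|e\|_n^2-2\sum_i\xi_ie(x_i).$$
Minimizing $R$ is the same as minimizing $\Lambda+Q_m$. For nonrandom $f$ and for an estimator $\hat f$ of finite risk,
$$\mathbb E\Lambda(f)=n\|e\|^2,\qquad\mathbb E|\Lambda(f)|\le2n\|e\|^2+1,\qquad\mathbb E\Lambda(\hat f)=n(\mathcal E-\Gamma).\tag{A.1}$$
On the linear space where it is finite, $Q_m$ is a nonnegative quadratic form, and $Q_m\le Q_\infty$.

**Lemma A.1 (a hard target).** *There is $c_0>0$ with the following property. Let $N\in\mathbb N$ and $\varepsilon=c_0N^{-\beta}$. For a fixed kernel there is $\phi$ with $\|\phi\|=1$, $\varepsilon\phi\in\mathbb G$ and*
$$v:=\iint\phi(x)\Sigma(x,x')\phi(x')\,\mathrm dx\,\mathrm dx'\le\tau N^{-d}.$$
*For tuned kernels, a single such $\phi$ gives $v\le2^{d+1}\tau N^{-d}$ for every $\pi$. In both cases, every $f\in C(\mathbb X)$ with $Q_m(f)<\infty$ satisfies*
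$$\langle f,\phi\rangle^2\le(v+\tau/m)\,Q_m(f).\tag{A.2}$$

*Proof.* The functions $\phi_k(x)=\sqrt2\cos(2\pi k\cdot x)$, $k\in\{1,\dots,N\}^d$, are orthonormal. Taking $k/|k|_1$ as the first row of $U$ shows that $\varepsilon\phi_k\in\mathbb G$ for small $c_0$. Their values of $v$ sum to at most the trace $\int\Sigma(x,x)\,\mathrm dx\le\tau$. This proves the first claim.

For tuned kernels take $k=(N,\dots,N)$. Adding the nonnegative quadratic form of $\sqrt2\sin(2\pi k\cdot x)$ gives $v\le2\int\prod_lI(a_l)\,\pi(\mathrm da)$, where
$$I(a)=\int_0^1\!\!\int_0^1e^{-a(s-t)^2}e^{2\pi iN(s-t)}\,\mathrm ds\,\mathrm dt=\mathbb E\operatorname{sinc}^2(N+Z).$$
Here $Z$ is a centered, possibly degenerate, Gaussian and $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. On $|Z|\le N/2$ the integrand is at most $1/N$. Elsewhere the density of $Z$ is at most $1/N$, and $\int\operatorname{sinc}^2=1$. Hence $I(a)\le2/N$.

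For (A.2), let $h_{\mathbf C}$ be the minimum-norm interpolant of $f$, and let $q_{\mathbf C}=\frac1m\sum_l\phi(c_l)\Sigma(\cdot,c_l)$. Then
$$\langle f,\phi\rangle=\mathbb E\langle h_{\mathbf C},q_{\mathbf C}\rangle_{\mathbb H_\Sigma},\qquad\mathbb E\|q_{\mathbf C}\|^2_{\mathbb H_\Sigma}\le v+\tau/m.$$
Apply Cauchy–Schwarz. For $m=\infty$, pair $f$ with $\int\phi(x)\Sigma(\cdot,x)\,\mathrm dx$, whose squared norm is $v$. ∎

*Remark (linear estimators).* The bound quoted in Section 2 follows by averaging over these targets, as in Giordano et al. [2022]. Let $\sigma=1$, condition on the inputs, and write $\hat f=\sum_iy_ia_i$ with $a_i\in L^2$. Set $t=N^{-d}\sum_{k,i}\phi_k(x_i)\langle a_i,\phi_k\rangle$. Cauchy–Schwarz and Bessel's inequality give $t^2\le2nN^{-d}\sum_i\|a_i\|^2$. The average risk is therefore at least $\varepsilon^2(1-t)^2+t^2N^d/(2n)$. Now take $N=\lceil n^{1/(2\beta+d)}\rceil$.

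The next lemma is a standard offset bound [cf. Liang et al., 2015].

**Lemma A.2.** *Let $\mathbb F$ be uniformly bounded by $B$. Let $\eta_i$ be i.i.d. and independent of the inputs, with $\mathbb E\exp(s\eta_i)\le\exp(2s^2)$ for all $s\in\mathbb R$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C_B(1+\log\mathsf N(\mathbb F,2/n))$ such that*
$$n\|e\|_n^2-2\sum_i\eta_ie(x_i)\ge\frac n4\|e\|^2-\Xi\qquad\text{for all }e\in\mathbb F-f_0.$$

*Proof.* Let $Z_i(e)=\frac14\|e\|^2-e(x_i)^2+2\eta_ie(x_i)$ and $\theta=\min\{1/16,\,2/(B+1)^2\}$. Integrate over $\eta_i$, then use $\exp(-u)\le1-u/2$ on $[0,1]$:
$$\mathbb E\exp(\theta Z_i)\le\exp(\theta\|e\|^2/4)\,\mathbb E\exp(-\theta e(x_i)^2/2)\le\exp(\theta\|e\|^2/4)\,(1-\theta\|e\|^2/4)\le1.$$
The maximum of $(\sum_iZ_i)_+$ over a $2/n$-net of size $\mathsf N$ thus has mean at most $\theta^{-1}\log(1+\mathsf N)$. Passing to the whole class adds at most $C_B+\frac4n\sum_i|\eta_i|$. ∎

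The map from weights to functions in $\mathbb F_n$ is $n^C$-Lipschitz, so
$$\log\mathsf N(\mathbb F_n,s)\le Cp\log(n/s),\qquad 0<s\le1.\tag{A.3}$$
In particular, $\mathbb E\Xi\lesssim n\rho_n$ for $\mathbb F_n$.

Write $\|\cdot\|_*$ for the RKHS norm of $\Sigma_*$, and set $N_0=n^{1/(2\beta+r)}$.

**Lemma A.3 (approximation).** *For $f_0\in\mathbb G$ and every integer $j\ge0$ with $2^j\le N_0$, there is $u_j\in\mathbb F_n$ with*
$$\|u_j-f_0\|_\infty\le C2^{-j\beta},\qquad\|u_j\|_*\le C(j+1)^32^{j(d/2-\beta)_+}.\tag{A.4}$$
*The same holds for the kernel truncated to the scales at most $n$.*

*Proof. Step 1: a norm bound.* The kernel $\exp(-2^j|x|)$ has spectral density $c\,2^{-jd}(1+|2^{-j}\zeta|^2)^{-(d+1)/2}$. Adding further kernels can only decrease an RKHS norm. Multiply a smooth $u$ by a cutoff equal to one on $\mathbb X$ and apply Plancherel's theorem. Since $(d+1)/2\le d$, this gives
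$$\|u\|_*\le C(j+1)^22^{jd/2}\max_{|\alpha|\le d}\ 2^{-j|\alpha|}\sup_{[-2,2]^d}|\partial^\alpha u|.\tag{A.5}$$
Only the $j$th term of (3.1) is used here, which accounts for the claim about truncation.

*Step 2: smoothing.* Write $f_0=g(U\cdot)$. After a cutoff, $g$ is supported in $[-2,2]^r$ and has Hölder norm at most $C$. Fix a real Schwartz function $\varphi$ whose Fourier transform equals one near zero and is supported in $[-1,1]^r$. Let $g_j=g*2^{jr}\varphi(2^j\cdot)$ and $g_{-1}=0$. Taylor's theorem and Bernstein's inequality give
$$\|g_j-g\|_\infty\le C2^{-j\beta},\qquad\|\partial^\alpha(g_j-g_{j-1})\|_\infty\le C2^{j(|\alpha|-\beta)}\quad(|\alpha|\le d).$$
Apply (A.5) to each difference and sum. This shows that $g_j(U\cdot)$ obeys both bounds in (A.4).

By (A.5) with $j=0$, it now suffices to approximate $g_j$ within $1/n$ in $C^d([-2,2]^r)$ by a network. Put $N=2^j$. The function $g_j$ is an integral of the waves $e^{i\zeta\cdot z}$, $|\zeta|_\infty\le N$, against a bounded density. For any fixed $a$, Steps 3 and 4 approximate all these waves within $n^{-a}$ in $C^d$, using one common set of neurons.

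*Step 3: directions.* Suppose $|\zeta_1|=|\zeta|_\infty$; the other cases are symmetric. Write $\zeta=\zeta_1(1,\theta)$ with $\theta\in[-1,1]^{r-1}$. As functions of $\theta$, the wave and its $z$-derivatives up to order $d$ are entire, and bounded by $e^{CN}$ on the polydisc of radius two. Their Taylor polynomials of degree $L$ in each coordinate have error at most $Ce^{CN}2^{-L}$.

Interpolate in $\theta$ on the tensor Chebyshev grid of degree $L=\lceil C_a(N+\log n)\rceil$. Its Lebesgue constant is $O(\log^{r-1}L)$, so the error is at most $n^{-a}/2$. This leaves waves $e^{i\zeta_1\vartheta\cdot z}$ in at most $r(L+1)^{r-1}$ fixed directions $\vartheta\in[-1,1]^r$.

*Step 4: one dimension.* Put $t=N\vartheta\cdot z$ and $\omega=\zeta_1/N\in[-1,1]$. The function $\psi(t)=\tanh(t+1)-\tanh(t-1)$ has Fourier transform $\hat\psi(\omega)=2\pi\sin\omega/\sinh(\pi\omega/2)$, which is at least one on $[-1,1]$. Poisson summation gives
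$$h\sum_{l\in\mathbb Z}e^{i\omega lh}\psi(t-lh)=\sum_{k\in\mathbb Z}\hat\psi(\omega+2\pi k/h)\,e^{i(\omega+2\pi k/h)t}.$$
Take $h=1/(C_a\log n)$. Discard the terms with $k\ne0$ and those with $|lh|>2rN+C_a\log n$. The function $\hat\psi$ and all derivatives of $\psi$ decay exponentially. For large $C_a$, the discarded terms are therefore smaller than any prescribed power of $n$ in $C^d([-2rN,2rN])$. This absorbs the Lebesgue constant and the chain-rule factor $N^d$. Division by $\hat\psi(\omega)$ yields the required approximation of $e^{i\omega t}$.

Finally, integrate over $\zeta$, take real parts and substitute $z=Ux$. The resulting network has at most $C(N+\log n)^r\log n$ neurons, weights at most $n^C$, and sup norm at most $C$. It lies in $\mathbb F_n$ for large $A$. ∎

**Lemma A.4 (comparison with a centered weight).** *Let $W_{\mathbb F}(f)=\exp(-\operatorname{dist}(f,\mathbb F)^2/2\lambda^2)$ and $W_0=W_{\{0\}}$. For every closed symmetric convex $S\subset C(\mathbb X)$ and all $h,h'\in C(\mathbb X)$,*
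$$\int\mathbf 1_S(f+h)\,W_{\mathbb F}(f+h')\,\mathrm P(\mathrm df)\le6e^H\int_SW_0\,\mathrm{dP}.$$

*Proof.* Let $s=\lambda^2/\kappa$, and let $(g_l)$ be an $s$-net of $\mathbb F$ with at most $e^H$ points. Put $\Psi(f)=\exp(-(\|f\|_\infty-s)_+^2/2\lambda^2)$. Then $W_{\mathbb F}\le\sum_l\Psi(\cdot-g_l)$.

Let $S'$ be a centered closed ball and $S_1=(S-h)\cap(S'-h'+g_l)$. Then $\frac12(S_1+(-S_1))\subset S\cap S'$. Log-concavity and the symmetry of $\mathrm P$ give $\mathrm P(S_1)\le\mathrm P(S\cap S')$. Integrating over the level sets of $\Psi$ bounds the left side of the lemma by $e^H\int_S\Psi\,\mathrm{dP}$.

Next, $\Psi(f)\le W_0(f)\exp(\|f\|_\infty/\kappa)$. The superlevel sets of $\mathbf 1_SW_0$ are symmetric and convex, while those of the exponential are complements of such sets. The correlation inequality yields
$$\int_S\Psi\,\mathrm{dP}\le\int_SW_0\,\mathrm{dP}\cdot\int\exp(\|f\|_\infty/\kappa)\,\mathrm{dP}.$$
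Since $\Sigma(x,x)\le\pi\kappa^2/2$, Gaussian concentration bounds the last factor by $e^{1+\pi/4}<6$. ∎

**Proof of Theorem 1(i).** Apply Lemma A.1 with $N=\lceil M^{1/d}\rceil$, and let $f_0=\varepsilon\phi$. Let $\delta>0$ satisfy $\delta^2\ge\max\{\mathcal E,\Gamma\}$. It suffices to show $\delta\ge\varepsilon M/(40n\tau)$.

As $M\le n\tau$, we may assume $\delta<\varepsilon/2$. Then $\mathbb E\langle\hat f,\phi\rangle\ge\varepsilon/2$. Since $v+\tau/m\le2\tau/M$, inequality (A.2) gives
$$q:=\mathbb EQ_m(\hat f)\ge\frac{M\varepsilon^2}{8\tau}.\tag{A.6}$$
Also $q\le\mathbb ER(0)<\infty$.

Let $\hat f'$ be an independent copy of $\hat f$, trained on independent data, and put $t=1-\delta/\varepsilon$. Because $t\hat f'\in\mathbb F$,
$$\Lambda(\hat f)+Q_m(\hat f)\le\Lambda(t\hat f')+t^2Q_m(\hat f').$$
By (A.1), $\mathbb E\Lambda(\hat f)\ge-n\delta^2$. By independence,
$$\mathbb E\Lambda(t\hat f')=n\,\mathbb E\|t\hat f-f_0\|^2\le n\big(\delta+(1-t)\varepsilon\big)^2=4n\delta^2.$$
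Thus $(\delta/\varepsilon)q\le(1-t^2)q\le5n\delta^2$, so $q\le5n\varepsilon\delta$. Combine this with (A.6). ∎

**Proof of Theorem 1(ii).** By (A.5), the class $\mathbb F_n$ is compact in the RKHS. The objective is continuous there, so minimizers exist. Lemma A.2 with $\eta_i=\xi_i$ gives
$$\Gamma\le\mathcal E+\mathbb E\Xi/n.\tag{A.7}$$
It therefore suffices to bound $\mathcal E$. Comparing $\hat f$ with a nonrandom $u\in\mathbb F_n$ and using the same lemma gives
$$\frac{\mathcal E}4\le\frac{\mathbb E\Xi}n+\|u-f_0\|^2+\frac{Q_m(u)-\mathbb EQ_m(\hat f)}n.\tag{A.8}$$
Let $N=\min\{N_0,(n\tau)^{1/d}\}$.

*Case $m\ge N^d$.* Take $u=u_j$ with $j=\lfloor\log_2N\rfloor$. Then
$$\frac{Q_m(u)}n\le\frac{\|u\|_*^2}{n\tau}\lesssim\frac{1+N^{d-2\beta}}{n\tau}\le\frac1n+N^{-2\beta}.$$
Hence $\mathcal E\lesssim\rho_n+N^{-2\beta}$. If $N=N_0$, the last term is $\rho_n$. Otherwise $m\ge n\tau$, and it is $b_{n,m}$.

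*Case $m<N^d$.* Now $M=m\le n^d$, and we must use the cancellation in the last term of (A.8).

Let $K=\Sigma_*(\mathbf C,\mathbf C)$, with smallest eigenvalue $\mu\le1$. Let $s$ be the smallest distance between context points, with $s=1$ if $m=1$. If $2^js\ge\log(2m)$, the Gram matrix of $\exp(-2^j|\cdot|)$ has off-diagonal row sums at most $1/2$. For such $j$ we get $\mu\ge\frac14(j+1)^{-4}$. Since $\Pr(s\le t)\le m^2t$ for $t<1$,
$$\mathbb E\mu^{-2}\le C\log^8(2m)\lesssim1.$$

Take $u=u_{\lfloor\log_2N_0\rfloor}$, and let $j=\lfloor\log_2m^{1/d}\rfloor$. Splitting $u=u_j+(u-u_j)$ and using (A.4), the vector $a=K^{-1}u(\mathbf C)$ satisfies
$$|a|\le\mu^{-1/2}\|u_j\|_*+C\mu^{-1}\sqrt m\,2^{-j\beta}.$$
Therefore $\mathbb E|a|^2\lesssim m^{(1-2\beta/d)_+}$. For any $f$, convexity and Cauchy–Schwarz give
$$Q_m(u)-Q_m(f)\le\frac2\tau\,\mathbb E_{\mathbf C}\,a^\top(u-f)(\mathbf C)\le\frac2\tau\sqrt{m\,\mathbb E|a|^2}\;\|u-f\|.$$
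Put $\gamma^2=m^{1+(1-2\beta/d)_+}/(n\tau)^2$, so that $\gamma^2\le b_{n,m}+1/n$. Then (A.8) becomes
$$\mathcal E\lesssim\rho_n+\gamma\big(\sqrt{\mathcal E}+\sqrt{\rho_n}\big).$$
Since $\mathcal E$ is finite, $\mathcal E\lesssim\rho_n+\gamma^2$. ∎

**Proof of Proposition 2.** In case (a), $\Gamma\le\mathcal E$. In case (b), use (A.7) for the class $\mathbb F$.

In case (c), apply Lemma A.1 with the least $N$ such that $N^d>2n\tau$. Then $v+\tau/m<1/n$. Run the estimator on the targets $\varepsilon\phi$ and $0$ with the same inputs and noise, and let $\Delta$ be the first output minus the second. Adding the two first-order optimality conditions gives
$$Q_m(\Delta)\le\sum_i\big[\varepsilon\phi(x_i)\Delta(x_i)-\Delta(x_i)^2\big]\le\frac{n\varepsilon^2}4\|\phi\|_n^2.$$
By (A.2), $\mathbb E\langle\Delta,\phi\rangle\le\varepsilon/2$. One of the two risks is therefore at least $\varepsilon^2/16\ge c\,b_{n,m}$. ∎

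**Proof of Proposition 3.** Choose $N$ and $f_0$ as for Theorem 1(i). Let $\delta^2$ bound all three errors, and again assume $\delta<\varepsilon/2$. By Lemma A.1, $\mathbb EQ_m(\hat f)\ge cM\varepsilon^2/\tau$, also for tuned kernels.

The quadratic $t\mapsto R(t\hat f)$ is finite and has nonpositive derivative at $t=1$. With $e=\hat f-f_0$, this says
$$Q_m(\hat f)\le\sum_i\big(\xi_i-e(x_i)\big)\big(f_0(x_i)+e(x_i)\big)\le\sum_i\xi_if_0(x_i)+n\|e\|_n\|f_0\|_n-\frac{\Lambda(\hat f)}2.$$
The right side has mean at most $n\varepsilon\delta+n\delta^2/2\le2n\varepsilon\delta$. Hence $\delta\ge c\,\varepsilon M/(n\tau)$. ∎

**Proof of Theorem 4(i).** Let $f_0=\varepsilon\phi$ be as in Lemma A.1. We have $\mathbb EQ_\infty(\hat f)\le\mathbb ER(0)\le2n$. If $\mathcal E\le\varepsilon^2/4$, then (A.2) gives $\varepsilon^2\le Cn\tau N^{-d}$. This fails for $N=\lceil(C'n\tau)^{1/(d-2\beta)}\rceil$ with $C'$ large. ∎

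**Proof of Theorem 4(ii).** We may assume that $n$ is large, since otherwise $\mathbb F=\{0\}$ suffices.

*Construction.* Let $c_1=\frac12\mathbb E(|\xi_1|-2)_+$, and let $\mathbb D$ be a finite $1/n$-net of $\{u\in\mathbb F_n:\|u\|_*^2\le c_1n\}$, contained in that set. Apply Lemma A.3 with the largest admissible $j$ for which the norm bound in (A.4) is at most $\sqrt{c_1n}$. Every $f_0\in\mathbb G$ then has an approximant $u^\circ\in\mathbb D$ with
$$\|u^\circ-f_0\|^2\lesssim\rho_n+n^{-2\beta/(d-2\beta)}.\tag{A.9}$$

Using a fine grid, choose nonzero continuous bumps $B_0,\dots,B_L:\mathbb X\to[0,1]$ with these properties:

- their supports are disjoint, each has volume at most $n^{-2}$, and all miss a common nonempty open set;
- $B_0\le1/n$;
- with probability at least $1-1/n$, the inputs lie in $n$ different sets $\{B_l=1\}$.

Let $\Sigma_V$ be the reproducing kernel of $V=\operatorname{span}\mathbb D$ under $\|\cdot\|_*$, and let $\Sigma=\Sigma_V+\sum_{l=0}^LB_l\otimes B_l$. Then $\Sigma(x,x)\le\Sigma_*(x,x)+1\le2$. Functions in $V$ are analytic, so $V$ meets the span of the bumps only in zero. Thus in $\mathbb H_\Sigma$ the bumps are orthonormal and orthogonal to $V$.

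Let $\mathbb F$ consist of the functions
$$f=t\Big(u+\sqrt{c_1n-\|u\|_*^2}\;B_0+\sum_{l\ge1}a_lB_l\Big),$$
where $t\in[0,1]$, $u\in\mathbb D$, $|a_l|\le1$, and at most $n$ of the $a_l$ are nonzero. This class is compact, star-shaped and bounded by a constant. Moreover,
$$Q_\infty(f)=t^2\Big(c_1n+\sum_la_l^2\Big),\qquad\|f-tu\|^2\le2/n.$$

*Risk.* With probability at least $1-C/n$, the event for the inputs holds and $\sum_i(|\xi_i|-2)_+\ge c_1n$. We work on this event. Minimizing over the $a_l$ reduces $R$ to
$$J(t,u)=t^2c_1n+\sum_i\ell_t\big(y_i-tu(x_i)\big),$$
where
$$\ell_t(s)=\min_{|a|\le t}\big\{(s-a)^2+a^2\big\}=\frac{s^2}2+\frac{(|s|-2t)_+^2}2.$$
Put $\eta_i=\ell_1'(\xi_i)$. These variables are symmetric with $|\eta_i|\le2|\xi_i|$, so Lemma A.2 applies to them. The second term of $\ell_t(s)$ is jointly convex in $(s,t)$, which gives
$$\ell_t(\xi_i-z)\ge\ell_1(\xi_i)-\eta_iz+\frac{z^2}2+2(1-t)(|\xi_i|-2)_+ .$$
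Sum this with $z=e(x_i)$, where $e=tu-f_0$. The last terms add up to at least $2(1-t)c_1n\ge(1-t^2)c_1n$. With $J_0=c_1n+\sum_i\ell_1(\xi_i)$, and because $tu\in\mathbb F_n$, we obtain
$$J(t,u)-J_0\ge\frac n2\|e\|_n^2-\sum_i\eta_ie(x_i)\ge\frac n8\|e\|^2-\frac\Xi2.$$

On the other hand, $\ell_1'$ is 2-Lipschitz. For $e^\circ=u^\circ-f_0$ this gives
$$J(1,u^\circ)-J_0\le n\|e^\circ\|_n^2+\Big|\sum_i\eta_ie^\circ(x_i)\Big|,$$
and the right side has mean at most $2n\|e^\circ\|^2+1$. Compare the two bounds at the minimizer. The exceptional event contributes at most $C/n$, so $\mathcal E\le C(\|e^\circ\|^2+(1+\mathbb E\Xi)/n)$. Now use (A.9). ∎

**Proof of Theorem 5(i).** Apply Lemma A.1 with
$$N=\Big\lceil C_\alpha\max\big\{(n\tau)^{1/d},\,(H\tau)^{1/(d-2\beta)}\big\}\Big\rceil.$$
Set $f_0=\varepsilon\phi$, $S=\{\|f\|\le\varepsilon/2\}$ and $T=\varepsilon^2N^d/(8\tau)$. Let $\Pi\propto W_{\mathbb F}\mathrm P$ be the relaxed prior. Since zero is in the support of $\mathrm P$, we have $\Pi(S)>0$.

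On $f_0+S$ we have $\langle f,\phi\rangle\ge\varepsilon/2$. By the Cameron–Martin formula, $\exp(s\langle f,\phi\rangle-s^2v/2)\,\mathrm P(\mathrm df)$ is a translate of $\mathrm P$. For $s>0$, Lemma A.4 therefore gives
$$\int_{f_0+S}W_{\mathbb F}\,\mathrm{dP}\le6\exp\big(H-s\varepsilon/2+s^2v/2\big)\int_SW_0\,\mathrm{dP}.$$
Take $s=\varepsilon N^d/(2\tau)$. Since $0\in\mathbb F$, we have $W_0\le W_{\mathbb F}$, and so
$$\Pi(f_0+S)\le6e^{H-T}\,\Pi(S).$$

Let $\bar\Lambda$ be the average of $\Lambda$ under $\Pi(\cdot\mid S)$. By Jensen's inequality, $\int e^{-\Lambda/2}\,\mathrm d\Pi\ge\Pi(S)e^{-\bar\Lambda/2}$. By (A.1), $\mathbb E|\bar\Lambda|\le5n\varepsilon^2+1$. Also $\mathbb Ee^{-\Lambda(f)/2}=1$ for each $f$. Splitting on the event $\bar\Lambda>T$ gives
$$\mathbb E\,\mathrm P^{Y,\lambda}(f_0+S)\le\frac{5n\varepsilon^2+1}T+6e^{H-T/2}.$$
Our choice of $N$ ensures $n\varepsilon^2/T\le8C_\alpha^{-d}$ and $T\ge c_0^2C_\alpha^{d-2\beta}H/8$. As $H\ge1$, the right side is at most $\alpha$ for large $C_\alpha$. ∎

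**Proof of Theorem 5(ii).** Let $n$ be large. The truncated GP satisfies $\mathbb E(f(x)-f(x'))^2\le2n|x-x'|$. Dudley's bound gives $\kappa\le C\sqrt n$, so $H\lesssim n\rho_n$ by (A.3).

*Small balls.* Partition $\mathbb X$ into cubes of side $n^{-6}$. On each cube the oscillation of $f$ has mean at most $Cn^{-5/2}$. The value at a corner lies in $[-1/(8n),1/(8n)]$ with probability at least $c/n$. The correlation inequality, applied to all these events, gives
$$\mathrm P\big(\|f\|_\infty\le1/(4n)\big)\ge(c/n)^{n^{6d}}\ge\exp(-n^{7d}).$$
Put $L=(n\lambda)^{-2}=n^{10d-2}$ and $Z_0=\int W_0\,\mathrm{dP}$. Then $Z_0\ge\exp(-n^{7d}-L/32)\ge e^{-L/16}$. Let $\nu=W_0\mathrm P/Z_0$, a symmetric probability measure. Splitting at $\|h\|_\infty=1/n$ shows that $\int\|h\|_\infty^2\,\nu(\mathrm dh)\le2/n^2$.

*Denominator.* Let $s_n=\rho_n+n^{-2\beta/d}$. Take $u=u_j$ with $j=\lfloor\log_2\min\{N_0,n^{1/d}\}\rfloor$. By Lemma A.3,
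$$\|u\|^2_{\mathbb H_\Sigma}+n\|u-f_0\|^2\lesssim ns_n.$$
Shift by $u$ with the Cameron–Martin formula and use $W_{\mathbb F_n}(u+h)\ge W_0(h)$. Then apply Jensen's inequality under $\nu$. Terms linear in $h$ vanish by symmetry, so
$$\int e^{-\Lambda/2}W_{\mathbb F_n}\,\mathrm{dP}\ge Z_0\exp\Big(-\tfrac12\big[\|u\|^2_{\mathbb H_\Sigma}+\Lambda(u)+1\big]\Big).$$

*Numerator.* Apply Lemma A.2 to $\mathbb F^+=\{f:\operatorname{dist}(f,\mathbb F_n)\le1/n\}$, noting that $\mathsf N(\mathbb F^+,2/n)\le\mathsf N(\mathbb F_n,1/n)$. On the part of $\mathbb F^+$ where $\|f-f_0\|^2>T$, we have $\Lambda\ge nT/4-\Xi$. Lemma A.4 gives $\int W_{\mathbb F_n}\,\mathrm{dP}\le6e^HZ_0$. Outside $\mathbb F^+$, we have $W_{\mathbb F_n}\le e^{-L/2}$ and $\Lambda\ge-\sum_i\xi_i^2$.

With $G=\|u\|^2_{\mathbb H_\Sigma}+|\Lambda(u)|+\Xi+1$, these bounds yield
$$\mathrm P^{Y,\lambda}\big(\|f-f_0\|^2>T\big)\le e^{G/2}\Big[6e^{H-nT/8}+\exp\Big(\tfrac12\sum_i\xi_i^2-\tfrac7{16}L\Big)\Big].$$
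Uniformly over $\mathbb G$, we have $\mathbb EG+H\lesssim ns_n$, while $L\ge n^8$. Take $T=s_n\log^Cn$ with $C$ large. By Markov's inequality the right side tends to zero in probability, uniformly in $f_0$. The left side is at most one, so its expectation also tends to zero uniformly. ∎
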